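# The Gaussian Penner Model: Sharp Limits on the Odd–Even Effect

Claude

*Autonomous unpublished manuscript*

**Abstract**

The density–density correlator of the Gaussian Penner model depends on whether the number $N$ of eigenvalues is odd or even. We ask how large such an effect can be in a $\beta$-ensemble on the line with an arbitrary weight having finite moments. We measure it by the change $D_N(f)$ in the variance of $\mathrm{Tr} f(M)$ when one eigenvalue is added and the weight is held fixed.

For all $\beta>0$ and all $N$ we prove $|D_N(f)|\le (v_+^2+v_-^2)/4$, where $v_+$ and $v_-$ are the total increase and total decrease of $f$. For bounded monotone $f$, Gaussian Penner weights with deep wells approach equality.

If we assume only $|f|\le1$, the classical symmetry classes separate. The supremum of $|D_N(f)|$ over weights and test functions is exactly $1$ for $\beta=1,2$, but lies between $N/18$ and $74(N+1)$ for $\beta=4$. For $\beta=4$, Gaussian Penner weights with sufficiently deep wells reach order $N$. A construction with nested wells shows that the supremum grows at least as a power of $N$ for every $\beta>2$, and faster than $N$ for every $\beta>4$.

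## 1 Introduction

Matrix models with a gap in the spectrum remember the parity of $N$ even as $N\to\infty$. This was found for symmetric double wells [2–5] and explained by the discreteness of the number of eigenvalues in each well [6]. Deo [1] carried the effect over to the Gaussian Penner model, whose potential is not a polynomial. That paper proposes it as a one-eigenvalue signature in mesoscopic fluctuations, and states a correlator for $\beta=1,2,4$ in which $\beta$ enters as an overall factor.

The large $N$ fluctuations of smooth statistics are now known for all $\beta$ when the potential is analytic and off-critical [7, 8]. Those results compute the effect in a given regular model. They do not say how far it can be enlarged by changing the model, or by removing the smoothing.

We study these two questions for arbitrary weights at finite $N$. For a monotone statistic, no weight and no $\beta$ gives more than the variance of a single particle jumping between the two extreme values. The Gaussian Penner model is extremal. Without smoothing, the same limit holds for $\beta=1,2$. For $\beta=4$, however, one added eigenvalue can change the variance of a bounded statistic by order $N$, and this order is optimal.

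The bound for $\beta=4$ comes from an identity that we have not found in the literature. The symplectic kernel of any weight is given by squared distances along a curve in Euclidean space, and adding an eigenvalue adds a straight line to the curve.

Several ingredients are due to others. Real-rootedness of the generating function for the number of eigenvalues in an interval, a question discussed in [9], is proved for all $\beta$ in [10, Proposition 2.1]. We take the idea of the induction in Section 4 from that paper and combine it with the method of Bochner's tube theorem. For $\beta=1$ we use a theorem of Purbhoo [11]. The case $\beta=2$ is elementary. Our Penner example for $\beta=4$ exploits the known density oscillations of the Gaussian symplectic ensemble [12].

Section 2 fixes notation, and Section 3 solves the limit of two deep wells. Section 4 treats statistics of bounded variation and the classes $\beta=1,2$ (Theorems 1 and 2). Section 5 treats $\beta=4$ (Theorem 3). Section 6 constructs the nested wells (Theorem 4), and Section 7 lists what remains open.

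## 2 The Model, Notation and Conventions

Let $\beta>0$ and $N\ge1$. A *weight* is a positive measure $\nu$ on $\mathbb R$ with all moments finite and at least $N+1$ points in its support. The ensemble of $N$ eigenvalues has partition function

$$Z_N[\nu]=\frac1{N!}\int\prod_{i<j}|x_i-x_j|^\beta\prod_{i=1}^N d\nu(x_i). \tag{2.1}$$

Its one-point measure is $\rho_N\,d\nu$, of total mass $N$. For a bounded real Borel function $f$, put $X_f=\sum_i f(x_i)$. The variance of $X_f$ is the connected density–density correlator integrated against $f(x)f(y)$. We define

$$D_N(f)=\mathrm{Var}_{N+1}X_f-\mathrm{Var}_NX_f,\qquad m_N[\nu]=\int|\rho_{N+1}-\rho_N|\,d\nu, \tag{2.2}$$

with the same $\nu$ in both ensembles. Note that $m_N\ge1$. We also put

$$\mathcal D_\beta(N)=\sup_{\nu}\ \sup_{|f|\le1}|D_N(f)|. \tag{2.3}$$

The total increase and decrease of $f$ are $v_\pm=\sup\sum_j(f(x_{j+1})-f(x_j))_\pm$. The supremum runs over finite increasing sequences in the support of $\nu$.

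The Gaussian Penner weights are

$$d\nu=|x|^\alpha e^{-\alpha x^2/(2r^2)}dx,\qquad \alpha,r>0, \tag{2.4}$$

with wells at $\pm r$. In the notation of [1], $\alpha=Nt$ and $r^2=t/\mu$. The cuts are then $b\le|x|\le a$, where $a,b=(\sqrt{1+t}\pm1)/\sqrt\mu$.

## 3 Exact Solution for Two Deep Wells

Let $\nu_0$ be a finitely supported measure with at least $n+1$ atoms. Place one copy of $\nu_0$ in each of two wells, by the maps $x=\pm(1+\epsilon y)$. As $\epsilon\to0$, the configurations with $k$ eigenvalues on the right and $l$ on the left have total weight

$$\epsilon^{\beta\left[\binom k2+\binom l2\right]}\,2^{\beta kl}\big(Z_k[\nu_0]Z_l[\nu_0]+o(1)\big). \tag{3.1}$$

For fixed $k+l$, the exponent of $\epsilon$ is smallest exactly when $|k-l|\le1$. So in the limit, $2n$ or $2n+2$ eigenvalues split equally. With $2n+1$ eigenvalues, the extra one lies in either well with probability $1/2$. Given $(k,l)$, the two rescaled wells converge in total variation to independent ensembles with weight $\nu_0$.

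The same holds for (2.4) as $\alpha\to\infty$, with $\epsilon=\alpha^{-1/2}$ and $d\nu_0=e^{-y^2}dy$. To see this, scale to $r=1$. The function $|x|^\alpha e^{-\alpha(x^2-1)/2}$ tends to $e^{-y^2}$, and it is at most $e^{-y^2/2}$ because $\log|x|\le|x|-1$. Dominated convergence gives (3.1), up to a factor depending only on $k+l$ and $\alpha$.

We draw two consequences.

(1). If $f$ is bounded and continuous at $\pm r$, the Gaussian Penner model has

$$\lim_{\alpha\to\infty}D_N(f)=(-1)^N\,\frac{(f(r)-f(-r))^2}4 . \tag{3.2}$$

(2). Let $n=\lfloor N/2\rfloor$, and let $g$ be the sign of $\rho_{n+1}-\rho_n$ for $\nu_0$. Put

$$f_e(x)=g\big((|x|-1)/\epsilon\big),\qquad f_o(x)=\mathrm{sgn}(x)f_e(x).$$

Their statistics are $Y_++Y_-$ and $Y_+-Y_-$, where $Y_\pm$ is the sum of $g$ over one well. The extra eigenvalue raises the mean of $Y_\pm$ in its own well by $m_n[\nu_0]$. Hence $\mathrm{Cov}(Y_+,Y_-)$ tends to $-m_n[\nu_0]^2/4$ for $2n+1$ eigenvalues, and to $0$ for $2n$ or $2n+2$. Therefore $D_N(f_o)-D_N(f_e)\to(-1)^Nm_n[\nu_0]^2$, and

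$$\liminf_{\epsilon\to0}\ \sup_{|f|\le1}|D_N(f)|\ \ge\ \tfrac12\,m_n[\nu_0]^2 . \tag{3.3}$$

## 4 The One-Eigenvalue Bound

For the upper bounds in this section we may assume that $\nu$ has finite support $x_1<\dots<x_n$. Indeed, normalize a general $\nu$ and replace it by the empirical measure of a large independent sample. Both variances converge, by the law of large numbers for $U$-statistics, and $v_\pm$ do not increase.

### (1). A region without zeros

For $0\le N\le n$ put

$$F_N(z)=\sum_{|S|=N}\ \prod_{\substack{i<j\\ i,j\in S}}|x_i-x_j|^\beta\prod_{j\in S}z_j .$$

An *arc* is a set of cyclically consecutive sites. For $\theta\in\mathbb R^n$ let $\mathrm{rise}(\theta)=\sum_{j=1}^n(\theta_{j+1}-\theta_j)_+$, where $\theta_{n+1}=\theta_1$. We claim that

$$F_N(e^{w_1},\dots,e^{w_n})\ne0\qquad\text{if }\ \mathrm{rise}(\mathrm{Im}\,w)<\pi. \tag{4.1}$$

*Reduction to one arc.* Suppose that, for the given sites, (4.1) holds whenever $\mathrm{Im}\,w=\vartheta 1_I$ with $I$ an arc and $0\le\vartheta<\pi$. Cutting a general $\mathrm{Im}\,w$ along its level sets gives

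$$\mathrm{Im}\,w=\text{const}+\sum_lc_l1_{I_l},\qquad c_l>0,\qquad \sum_l c_l=\mathrm{rise}(\mathrm{Im}\,w)<\pi,$$

with arcs $I_l$. The constant can be dropped by homogeneity.

Choose smooth functions on the unit circle with disjoint supports, values in $[0,\pi)$ and means $c_l$. They are the boundary values of $\mathrm{Im}\,g_l$ for functions $g_l$ holomorphic in the disc and continuous on its closure, with $g_l(0)=ic_l$. For $0\le s\le1$ the function

$$\zeta\mapsto F_N\Big(\exp\Big[\mathrm{Re}\,w+s\sum_lg_l(\zeta)1_{I_l}\Big]\Big)$$

has no zero on the circle. It is constant when $s=0$. By the argument principle it has no zero in the disc when $s=1$. Taking $\zeta=0$ gives (4.1).

*One arc.* We use induction on $n$. Suppose that $N\in\{0,n\}$, or that $I$ or its complement has at most one site. Then $F_N$ is a phase times $A+Be^{\pm i\vartheta}$, with $A,B\ge0$ not both zero, so $F_N\ne0$.

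Otherwise some site $y$ has neighbours $y_-<y<y_+$ of which exactly one lies in $I$. After a reflection we may take it to be $y_+$. Delete $y$, and write $G_N$ for the polynomials of the remaining sites. Then

$$F_N=G_N(z)+z_yH(y),\qquad H(s)=G_{N-1}\big((|x_j-s|^\beta z_j)_j\big).$$

By induction, $G_N\neq0$ and $H(s)\ne0$ for $y_-\le s\le y_+$. Let $\Sigma$ be the closed sector $0\le\arg\le\vartheta$, including $0$. Since $z_y\in\Sigma\setminus\{0\}$, it suffices to show that $G_N/H(y)\in\Sigma$.

Call an arc $J$ of the remaining sites *right* if it starts at $y_+$ and lies in $I$. Call it *left* if it ends at $y_-$ and avoids $I$. In either case, replace $z_j$ by $\zeta|z_j|$ for $j\in J$. The phases are now constant on at most three arcs, so their rise is their maximum minus their minimum. By induction, $G_N$ and $H(s)$ do not vanish for $\vartheta-\pi<\arg\zeta<\pi$. As polynomials in $\zeta$, they therefore have all their zeros in $-\Sigma$.

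First take $J=\{y_\pm\}$. The polynomial $G_N$ is affine in $z_{y_\pm}$ with slope $H(y_\pm)$, so

$$G_N/H(y_\pm)\in z_{y_\pm}+\Sigma\subset\Sigma. \tag{4.2}$$

Next let $y_-<s<y_+$ and put $p_j=z_j\partial_{z_j}\log H(s)$. Then $\sum_{j\in J}p_j$ is a sum of terms $\zeta/(\zeta+\zeta')$ with $\zeta'\in\Sigma$. Here $\zeta=e^{i\vartheta}$ for a right arc and $\zeta=1$ for a left arc. The imaginary part of the sum is thus nonnegative for right arcs and nonpositive for left arcs.

The numbers $1/(x_j-s)$ decrease as we go cyclically from $y_+$ to $y_-$. So they equal a constant, plus a nonnegative combination of indicators of right arcs, minus a nonnegative combination of indicators of left arcs. Since $\sum_jp_j=N-1$ is real,

$$\frac d{ds}\arg H(s)=-\beta\,\mathrm{Im}\sum_j\frac{p_j}{x_j-s}\le0 .$$

Choose $\arg(G_N/H(s))$ continuously in $(s,\vartheta)$, equal to zero at $\vartheta=0$. By (4.2) it lies in $[0,\vartheta]$ at both endpoints $s=y_\pm$. It is monotone in $s$, so it lies in $[0,\vartheta]$ at $s=y$ too. This proves (4.1).

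### (2). From zeros to variances

After subtracting a constant, write $f=v_+f_+-v_-f_-$ on the sites. Here $f_\pm$ are nondecreasing, take values in $[0,1]$ and vanish at $x_1$. Put

$$R(w)=Z_{N+1}[e^w\nu]/Z_N[e^w\nu].$$

Let $\mathrm{Im}\,w=\phi_+f_+-\phi_-f_-$ with $0\le\phi_\pm<\pi$. Add a site $y$ far to the right, with variable $\zeta y^{-\beta N}$ and phase $\psi=\arg\zeta$. With or without this site, the rise of the phases is at most

$$\max(\phi_+,\ \phi_-,\ \phi_+-\psi,\ \phi_-+\psi).$$

By (4.1), $R(w)$ is finite and nonzero, and

$$Z_{N+1}[e^w\nu]+\zeta Z_N\big[|1-x/y|^\beta e^w\nu\big]\ne0\qquad\text{for }\ \phi_+-\pi<\psi<\pi-\phi_- .$$

Letting $y\to\infty$ gives

$$-\phi_-\le\arg R(w)\le\phi_+ . \tag{4.3}$$

Now define

$$\tau_\pm(z)=\int_{-v_\pm/2}^{v_\pm/2}\frac{ds}{z-s},\qquad \Psi(z)=\log\frac{R\big(\tau_+(z)f_+-\tau_-(z)f_-\big)}{R(0)} .$$

In the lower half-plane $0\le\mathrm{Im}\,\tau_\pm<\pi$. By (4.3) and complex conjugation, $\Psi$ is holomorphic on the Riemann sphere outside a real segment, with $\Psi(\infty)=0$. The sector in (4.3) has opening less than $2\pi$, so continuity gives

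$$-\mathrm{Im}\,\tau_-\le\mathrm{Im}\,\Psi\le\mathrm{Im}\,\tau_+\qquad(\mathrm{Im}\,z<0).$$

Stieltjes inversion now yields a representation of the kind familiar from Krein's spectral shift:

$$\Psi(z)=\int\frac{\xi(s)\,ds}{z-s},\qquad -1_{[-v_-/2,\,v_-/2]}\le\xi\le1_{[-v_+/2,\,v_+/2]} .$$

Since $\tau_\pm=v_\pm/z+O(z^{-3})$, the coefficient of $z^{-2}$ in $\Psi$ is $D_N(f)/2$. Hence

$$|D_N(f)|=2\Big|\int s\,\xi(s)\,ds\Big|\le\frac{v_+^2+v_-^2}4 . \tag{4.4}$$

### (3). Sharpness

For bounded monotone $f$, let $r\to\infty$ in (3.2) through values for which $f$ is continuous at $\pm r$. The magnitude of the limit is the right side of (4.4).

For general $v_\pm$, put $\epsilon=\beta^{-2/3}$. Give mass $1$ to $\pm1$ and mass $(1+\epsilon/2)^{-\beta}$ to $\pm(1+\epsilon)$. Let $f$ take the values $0,\ v_+,\ v_+,\ v_+-v_-$ from left to right, and let $\beta\to\infty$.

A single eigenvalue sits at $\pm1$ with probability tending to one, so $\mathrm{Var}_1X_f\to0$. Two eigenvalues lie on opposite sides with probability tending to one. The four such configurations have relative weights $1,1,1$ and $(1+\epsilon)^\beta(1+\epsilon/2)^{-2\beta}\to1$. Thus $\mathrm{Var}_2X_f\to(v_+^2+v_-^2)/4$. We have proved the following.

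**Theorem 1.** *For every $\beta>0$, every $N$, every weight and every $f$ of bounded variation on its support,*
$$|D_N(f)|\le (v_+^2+v_-^2)/4 .$$
*For each bounded monotone $f$ on $\mathbb R$, each $\beta$ and each $N$, the supremum of $|D_N(f)|$ over Gaussian Penner weights equals this bound. For each pair $(v_+,v_-)$, no smaller bound holds for all $\beta$ and $N$.*

This restricts how the parity term can depend on $\beta$. Let $f=x$ on $[-a,a]$, levelled off just outside. The unitary correlator of [5] gives $|D_N(f)|\to ab$, while the bound is arbitrarily close to $a^2$. A term proportional to $1/\beta$ would give $2ab$ at $\beta=1$, which exceeds $a^2$ when $t>8$. Adding an eigenvalue at fixed weight moves $(\mu,t)$ by only $O(1/N)$. So the $1/\beta$ scaling in [1] cannot hold locally uniformly in these couplings. This agrees with the more complicated dependence on $\beta$ found in [7, 8].

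### (4). The orthogonal and unitary classes

For $\beta=1,2$, the polynomial $F_N$ is nonzero whenever all the $z_j$ lie in an open half-plane whose boundary passes through $0$. By homogeneity it is enough to check one such half-plane.

For $\beta=2$ we have $F_N=\det(\sum_jz_jx_j^{k+l})_{0\le k,l<N}$. This matrix has positive definite real part when all $\mathrm{Re}\,z_j>0$.

For $\beta=1$ we use the following theorem [11]. If a real $N\times n$ matrix of rank $N$ has nonnegative maximal minors $\Delta_S$, then $\sum_S\Delta_S\prod_{j\in S}z_j\ne0$ whenever all $\mathrm{Im}\,z_j>0$. We apply it to the Vandermonde matrix $(x_j^k)$.

Consequently (4.3) holds with $\phi_-=0$ for every $f_+$ with values in $[0,1]$, monotone or not. Repeat part (2) with $v_+$ replaced by $\sup f-\inf f$ and $v_-$ by $0$. For the lower bound, take $f=\mathrm{sgn}$ in (3.2).

**Theorem 2.** *For $\beta=1,2$ and every weight, $|D_N(f)|\le(\sup f-\inf f)^2/4$. Moreover $\mathcal D_1(N)=\mathcal D_2(N)=1$.*

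## 5 The New Formula for the Symplectic Ensemble

Let $\beta=4$. Let $\mathcal V_N$ be the space of real polynomials of degree less than $2N$, and put

$$\omega(p,g)=\int(pg'-p'g)\,d\nu .$$

We recall the standard facts [13, 14]. They are algebraic consequences of de Bruijn's formula $Z_N=\mathrm{Pf}\,(\omega(x^j,x^k))_{0\le j,k<2N}$ and its bordered version, and they hold for any weight.

The form $\omega$ is nondegenerate on $\mathcal V_N$ and on $\mathcal V_{N+1}$. Let $S=S_N$ be its antisymmetric reproducing kernel, so that $S(x,\cdot)\in\mathcal V_N$ and $\omega(p,S(x,\cdot))=p(x)$ for $p\in\mathcal V_N$. Then

$$\rho_N(x)=\partial_yS(x,y)\big|_{y=x},\qquad T_N=S\,\partial_x\partial_yS-\partial_xS\,\partial_yS, \tag{5.1}$$

$$\mathrm{Var}_NX_f=\int f^2\rho_N\,d\nu-\iint f(x)f(y)\,T_N(x,y)\,d\nu\,d\nu . \tag{5.2}$$

If $P,Q\in\mathcal V_{N+1}$ are $\omega$-orthogonal to $\mathcal V_N$ and $\omega(P,Q)=1$, then

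$$S_{N+1}(x,y)=S_N(x,y)+P(x)Q(y)-Q(x)P(y). \tag{5.3}$$

We may take $P$ to be a positive multiple of $\mathbb E_N\prod_i(x-x_i)^2$. It has degree $2N$ and is strictly positive on $\mathbb R$.

### (1). The kernel as a curve

Write $s$ for the variable of integration. Direct differentiation gives

$$\omega(p,sg)-\omega(sp,g)=2\int pg\,d\nu,\qquad \omega(p,sp)=\int p^2\,d\nu . \tag{5.4}$$

Normalize $P$ so that $d\eta=P^2d\nu$ is a probability measure. Let $\mathbf e$ be the constant function $1$, a unit vector in $L^2(\eta)$. Define

$$\sigma(x,y)=\frac{S_N(x,y)}{P(x)P(y)},\qquad \gamma(x)=\sigma(x,\cdot)\in L^2(\eta).$$

Then $\gamma$ is a smooth curve in a finite-dimensional subspace.

Fix $x,y$ and put $h=S(x,\cdot)/P(x)-S(y,\cdot)/P(y)\in\mathcal V_N$. The identity

$$\omega(g,h)=\frac{g(x)}{P(x)}-\frac{g(y)}{P(y)}$$

holds for $g\in\mathcal V_N$. It also holds for $g=P$, when both sides vanish. It therefore holds for $g=sh$. Since $h(x)/P(x)=h(y)/P(y)=\sigma(x,y)$, equation (5.4) gives

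$$\|\gamma(y)-\gamma(x)\|^2=\int h^2\,d\nu=(y-x)\,\sigma(x,y). \tag{5.5}$$

Next take $Q=sP-g$, where $g\in\mathcal V_N$ is given by $g(x)=\omega(sP,S(x,\cdot))$. Then $Q$ is $\omega$-orthogonal to $\mathcal V_N$, and $\omega(P,Q)=1$ by (5.4). The polynomial $P$ is $\omega$-orthogonal to every polynomial of degree at most $2N$. So (5.4) also gives $g(x)=-2\int P\,S(x,\cdot)\,d\nu$, that is,

$$Q(x)/P(x)=x+2\langle\gamma(x),\mathbf e\rangle .$$

Substituting in (5.3) and using (5.5), we obtain

$$(y-x)\frac{S_{N+1}(x,y)}{P(x)P(y)}=\big\|\gamma(y)-\gamma(x)+(y-x)\mathbf e\big\|^2 . \tag{5.6}$$

Thus adding an eigenvalue replaces $\gamma(x)$ by $\gamma(x)+x\mathbf e$.

Introduce the two tangents and the chord,

$$\mathbf a=\gamma'(x),\qquad \mathbf b=\gamma'(y),\qquad \mathbf c=\frac{\gamma(y)-\gamma(x)}{y-x},$$

with $\mathbf c=\mathbf a$ when $y=x$. Insert (5.5) in (5.1), using $T_N=S^2\partial_x\partial_y\log|S|$. We get

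$$\rho_N\,d\nu=\|\mathbf a\|^2d\eta,\qquad T_N\,d\nu\,d\nu=\Phi(\mathbf a,\mathbf b,\mathbf c)\,d\eta\,d\eta, \tag{5.7}$$

$$\Phi=4\langle\mathbf a,\mathbf c\rangle\langle\mathbf b,\mathbf c\rangle-2\langle\mathbf a,\mathbf b\rangle\|\mathbf c\|^2-\|\mathbf c\|^4 .$$

By (5.6), the formulas for $N+1$ are obtained by adding $\mathbf e$ to each of $\mathbf a,\mathbf b,\mathbf c$.

### (2). The upper bounds

The triangle inequality gives $\big|\|\mathbf a+\mathbf e\|-\|\mathbf a\|\big|\le1$. Hence

$$\delta:=\int\big(\sqrt{\rho_{N+1}}-\sqrt{\rho_N}\big)^2d\nu\le1 .$$

By Cauchy–Schwarz,

$$m_N[\nu]^2\le\delta\,(4N+2-\delta)\le4N+1. \tag{5.8}$$

For the two-point function we need two estimates on the chord. First apply (5.4) to $p(s)=S(x,s)/(s-x)$. This gives $\int p^2d\nu=\omega(p,S(x,\cdot))=\rho_N(x)$, or

$$\int\|\mathbf c\|^4\,d\eta(y)=\|\mathbf a\|^2 . \tag{5.9}$$

Second, let $x<y$ and $x\le s\le y$. By (5.5), the triangle inequality and Cauchy–Schwarz,

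$$\sqrt{(y-x)\sigma(x,y)}\le\sqrt{(s-x)\sigma(x,s)}+\sqrt{(y-s)\sigma(s,y)}\le\sqrt{(y-x)\big(\sigma(x,s)+\sigma(s,y)\big)} .$$

The value of the function $\gamma(x)-\gamma(y)$ at $s$ is $\sigma(x,s)+\sigma(s,y)$. So this function is at least $\sigma(x,y)\ge0$ on $[x,y]$. Using (5.5) again, we get $\sigma(x,y)^2\,\eta([x,y])\le(y-x)\sigma(x,y)$, and therefore

$$\|\mathbf c\|^2\,\eta([x,y])\le1 .$$

This extends to $y=x$ by continuity. Integrating on each side of $x$ gives

$$\int\|\mathbf c\|\,d\eta(y)\le2\sqrt{\eta([x,\infty))}+2\sqrt{\eta((-\infty,x))}\le2\sqrt2 . \tag{5.10}$$

Now write $\Phi=2\langle L\mathbf a,\mathbf b\rangle-\|\mathbf c\|^4$, where $L=2\,\mathbf c\otimes\mathbf c-\|\mathbf c\|^2\,\mathrm{Id}$. The operator $L$ has norm $\|\mathbf c\|^2$. Its derivative as $\mathbf c$ moves in the direction $\mathbf e$ is $2(\mathbf e\otimes\mathbf c+\mathbf c\otimes\mathbf e-\langle\mathbf c,\mathbf e\rangle\,\mathrm{Id})$, which has norm $2\|\mathbf c\|$.

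Put $A=1+\|\mathbf a\|$, $B=1+\|\mathbf b\|$ and $C=1+\|\mathbf c\|$. The mean value theorem gives

$$|\Phi(\mathbf a+\mathbf e,\mathbf b+\mathbf e,\mathbf c+\mathbf e)-\Phi(\mathbf a,\mathbf b,\mathbf c)|\le4ABC+2(A+B)C^2+4C^3 .$$

By (5.10), $\int C\,d\eta(y)\le4$. By (5.9), the $L^4(d\eta(y))$ norm of $C$ is at most $1+\|\mathbf a\|^{1/2}\le\sqrt{2A}$. Hence $\int C^2d\eta(y)\le2A$ and $\int C^3d\eta(y)\le3A^2$.

We use $2AB\le A^2+B^2$, the symmetry in $x$ and $y$, and $\int\|\mathbf a\|^2d\eta=N$. The result is

$$\iint|T_{N+1}-T_N|\,d\nu\,d\nu\le(16+8+12)\int A^2d\eta\le72(N+1). \tag{5.11}$$

Together with (5.2) and (5.8), this gives $|D_N(f)|\le74(N+1)$ for $|f|\le1$.

### (3). The Gaussian Penner model reaches order $N$

By (3.3), it is enough to show that $m_n[\nu_0]\ge c\sqrt n$ for $d\nu_0=e^{-y^2}dy$. Here $c$ denotes a positive absolute constant that may change from line to line.

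Let $h_j$ be the orthonormal Hermite functions, and put $h=h_{2n+1}$ and $\varphi(y)=\int_y^\infty h$. Identify a polynomial with its product with $e^{-y^2/2}$, so that $\omega(p,g)=-2\int p'g\,dy$. Both $\varphi$ and $h$ lie in $\mathcal V_{n+1}$ and are $\omega$-orthogonal to $\mathcal V_n$. Also $\omega(\varphi,h)=2$. By (5.3),

$$(\rho_{n+1}-\rho_n)\,d\nu_0=\tfrac12(\varphi h'+h^2)\,dy,\qquad m_n[\nu_0]\ge\tfrac12\int|\varphi h'|\,dy-\tfrac12 . \tag{5.12}$$

Let $u_j=4^{-j}\binom{2j}j$, so that $h_{2j}(0)=(-1)^j\pi^{-1/4}\sqrt{u_j}$. Then $\kappa=|h'(0)|$ satisfies $\kappa^2=2(2n+1)u_n/\sqrt\pi=O(\sqrt n)$. Integrating $h_{2j}'=\sqrt j\,h_{2j-1}-\sqrt{j+1/2}\,h_{2j+1}$ over $(0,\infty)$ gives, by induction,

$$\varphi(0)=\frac2{\sqrt\pi\,\kappa}\sum_{j=0}^n(-1)^ju_j\ \ge\ \frac1{\sqrt\pi\,\kappa}.$$

We have $h(0)=0$ and $h''=-k^2h$, where $k^2=E-y^2$ and $E=4n+3$. Work on the interval $J=[0,\sqrt E/2]$, with $n$ large.

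The quantity $h'^2+k^2h^2$ decreases on $J$, so $|h'|\le\kappa$ there. Integration by parts then gives $\int_0^yh=-\int_0^yh''/k^2=O(\kappa/E)=o(1/\kappa)$. Hence $\varphi\ge c/\kappa$ on $J$.

The quantity $h^2+h'^2/k^2$ increases on $J$, so $|h|\ge\kappa/\sqrt E$ at every extremum of $h$ in $J$. By Sturm comparison, $h$ has at least $cE$ zeros in $J$. Thus $\int_J|h'|\ge c\kappa\sqrt E$.

Now (5.12) gives $m_n[\nu_0]\ge c\sqrt n$ for large $n$. The remaining $n$ are covered by $m_n\ge1$.

**Theorem 3.** *Let $\beta=4$. For every weight and every $N$,*
$$\int\big(\sqrt{\rho_{N+1}}-\sqrt{\rho_N}\big)^2d\nu\le1,\qquad m_N[\nu]\le\sqrt{4N+1},\qquad |D_N(f)|\le74(N+1)\sup|f|^2 .$$
*The last two orders are optimal. There is an absolute $c>0$ such that the Gaussian weight has $m_N\ge c\sqrt N$. For each $N$, every Gaussian Penner weight with $\alpha$ sufficiently large (depending on $N$) has $\sup_{|f|\le1}|D_N(f)|\ge cN$.*

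## 6 Nested Wells for $\beta>2$

Let $\beta>2$ and $q=2^{\beta/2-1}>1$.

(1). Put masses $1,\ 2q,\ 1$ at $-1,0,1$. With one eigenvalue, the middle site is occupied with probability $q/(q+1)$. With two eigenvalues, the pairs have weights $2q,\ 2q,\ 4q^2$, and that probability falls to $1/(q+1)$. So adding an eigenvalue changes the three occupation probabilities by

$$(\ell_1,\,-\ell_0,\,\ell_1),\qquad \ell_1=\frac q{q+1},\qquad \ell_0=\frac{q-1}{q+1}.$$

We have $0<\ell_0<\ell_1<1$ and $2\ell_1+\ell_0>1$. Hence there is a unique $p>1$ with $2\ell_1^p+\ell_0^p=1$.

(2). Consider a measure with $2n+1$ atoms $x_i$. Let $\lambda_i$ be the change in the occupation probability of $x_i$ from $n$ to $n+1$ eigenvalues. Call a vector *attainable* if it is a limit of such vectors $\lambda$. For $n=0$ the vector $(1)$ is attainable.

Replace one atom $x_j$ by a cluster at $x_j+\epsilon\{-1,0,1\}$ with masses $K\epsilon^{-\beta}(1,2q,1)$. Divide the mass of every other atom $x_i$ by $|x_i-x_j|^\beta$.

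A cluster holding $k$ eigenvalues has weight of order $\epsilon^{\beta k(k-3)/2}$. So as $\epsilon\to0$ it holds one or two. The repulsion from the first cancels the division of the other masses. Choose $K$ so that the ratio of the cluster's two-eigenvalue and one-eigenvalue partition functions is the old mass of $x_j$.

The new ensembles with $n+1$ and $n+2$ eigenvalues then converge to the old ones with $n$ and $n+1$. The states "$x_j$ empty" and "$x_j$ occupied" are replaced by the two ensembles of step (1). Attainability is therefore preserved by the substitution

$$\lambda_j\ \longmapsto\ (\ell_1\lambda_j,\,-\ell_0\lambda_j,\,\ell_1\lambda_j).$$

(3). Start from $(1)$ and substitute $n$ times, always at an entry of largest modulus. This preserves both $\sum|\lambda_i|^p=1$ and $\min|\lambda_i|\ge\ell_0\max|\lambda_i|$. The first gives $\max|\lambda_i|\ge(2n+1)^{-1/p}$. Taking the supremum over measures $\nu_0$ with $2n+1$ atoms, we get

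$$\sup_{\nu_0}m_n[\nu_0]\ \ge\ \sum_i|\lambda_i|\ \ge\ \ell_0\,(2n+1)^{1-1/p}.$$

Insert this in (3.3), noting that $2\lfloor N/2\rfloor+1\ge N$.

The resulting weights are even and finitely supported. By Laplace's method each is, after normalization, a limit of weights $e^{-V}dx$ with $V=\Lambda\prod_j(x-x_j)^2+W(x)$ and $\Lambda\to\infty$. Here $W$ is an even interpolating polynomial of lower degree that fixes the masses. The test function matters only at the atoms, so it can be taken smooth.

Finally, $2\ell_1^2+\ell_0^2-1=2q(q-2)/(q+1)^2$. So $p=2$ at $\beta=4$, and $p>2$ for $\beta>4$.

**Theorem 4.** *Let $\beta>2$ and $q=2^{\beta/2-1}$, and let $p>1$ solve $2q^p+(q-1)^p=(q+1)^p$. Then for all $N$,*
$$\mathcal D_\beta(N)\ \ge\ \frac12\Big(\frac{q-1}{q+1}\Big)^2N^{2-2/p}.$$
*This remains true when the supremum is restricted to smooth $f$ and even polynomial potentials, both allowed to depend on $N$. The exponent exceeds $1$ for $\beta>4$ and tends to $2$ as $\beta\to\infty$. At $\beta=4$, together with Theorem 3,*
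$$N/18\ \le\ \mathcal D_4(N)\ \le\ 74(N+1).$$

## 7 Conclusion

For monotone statistics, the odd–even effect of the Gaussian Penner family cannot be improved by any change of weight or of $\beta$. For $\beta=1,2$ it cannot be improved by removing the smoothing either. For $\beta=4$, removing the smoothing gains a factor of order $N$ and no more. The bound of order $1$ fails for every $\beta>2$, and the bound of order $N$ fails for every $\beta>4$.

We have not determined the order of $\mathcal D_\beta(N)$ for $\beta\notin\{1,2,4\}$, or the best constant for $\beta=4$. Our Penner examples take $\alpha$ large at fixed $N$. We have not shown that the symplectic effect has order $N$ in the regime $\alpha=Nt$, with $t$ fixed, studied in [1].

## References

[1] N. Deo, *Chiral random matrix models: a novel intermediate asymptotic regime*, arXiv preprint (August 2002).

[2] R. C. Brower, N. Deo, S. Jain and C.-I. Tan, *Symmetry breaking in the double-well Hermitian matrix models*, Nucl. Phys. B405 (1993) 166.

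[3] N. Deo, *Orthogonal polynomials and exact correlation functions for two cut random matrix models*, Nucl. Phys. B504 (1997) 609.

[4] E. Kanzieper and V. Freilikher, *Two-band random matrices*, arXiv:cond-mat/9709309.

[5] E. Brézin and N. Deo, *Smoothed correlators for symmetric double-well matrix models: some puzzles and resolutions*, arXiv:cond-mat/9805096.

[6] G. Bonnet, F. David and B. Eynard, *Breakdown of universality in multi-cut matrix models*, arXiv:cond-mat/0003324.

[7] M. Shcherbina, *Fluctuations of linear eigenvalue statistics of β matrix models in the multi-cut regime*, J. Stat. Phys. 151 (2013) 1004.

[8] G. Borot and A. Guionnet, *Asymptotic expansion of β matrix models in the multi-cut regime*, arXiv:1303.1045.

[9] P. J. Forrester and J. L. Lebowitz, *Local central limit theorem for determinantal point processes*, arXiv:1311.7126.

[10] *Independent random variables, individual eigenvalues and spacings in beta ensembles*, arXiv:2612.45702.

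[11] K. Purbhoo, *Total nonnegativity and stable polynomials*, Canad. Math. Bull. 61 (2018) 836.

[12] P. J. Forrester, N. E. Frankel and T. M. Garoni, *Asymptotic form of the density profile for Gaussian and Laguerre random matrix ensembles with orthogonal and symplectic symmetry*, J. Math. Phys. 47 (2006) 023301.

[13] C. A. Tracy and H. Widom, *Correlation functions, cluster functions, and spacing distributions for random matrices*, J. Stat. Phys. 92 (1998) 809.

[14] B. Eynard, *Asymptotics of skew orthogonal polynomials*, J. Phys. A34 (2001) 7591.
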